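\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\1}{{\bf 1}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bk}{\mathbf{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The spectrum of integrals with respect to the HfBm]{The spectrum of integrals with respect to the Hermitian fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

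\keywords{Hermitian fractional Brownian motion; non-commutative stochastic calculus; small singular values; Brown measure}
\subjclass[2020]{60B20, 60G22, 60H05, 46L54}

\begin{abstract}
Let $X^{(d)}$ be the $d$-dimensional Hermitian fractional Brownian motion of Hurst index $H$, and let $I^{(d)}=\int_0^1P(X^{(d)}_u)\,\dd X^{(d)}_u\,Q(X^{(d)}_u)$ for non-zero polynomials $P,Q$. Deya showed that when $H\geq\frac12$, the tracial moments of $I^{(d)}$ converge as $d\to\infty$. We examine how far this can be turned into a statement about eigenvalues.

\smallskip

For every $H>\frac14$, we prove a lower bound on the small singular values of the deterministic shifts of $I^{(d)}$, valid at all scales with constants independent of $d$. It follows that the spectral distribution of $I^{(d)}$ converges almost surely to the Brown measure of the limit integral, and that this measure has no atom. For general controlled integrands, spectral convergence can fail.

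\smallskip

The tracial moments do not determine the limit distribution: when $H=\frac12$ and $P,Q$ have opposite parities, all the moments of the It\^o integral tend to zero. For the It\^o integral $\int_0^1X^{(d)}_u\,\dd X^{(d)}_u$, we show that the eigenvalues asymptotically fill the planar domain $|z|^2\leq\int_0^1(1-u)e^{2u\re(1/z)}\,\dd u$, and we compute their density.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the eigenvalues of stochastic integrals driven by the \textit{Hermitian fractional Brownian motion} (HfBm). Given $H\in(0,1)$ and $d\geq1$, this is the centered Gaussian process $X^{(d)}$ of Hermitian $d\times d$ matrices with
\begin{equation*}
\E\big[X^{(d)}_s(i,j)X^{(d)}_t(k,\ell)\big]=\frac{c_H(s,t)}{d}\1_{i=\ell}\1_{j=k}\ ,\quad c_H(s,t):=\tfrac12\big\{s^{2H}+t^{2H}-|t-s|^{2H}\big\}\ .
\end{equation*}
We take all the $X^{(d)}$ on one probability space, with an arbitrary joint law. For polynomials $P,Q$ with complex coefficients, the matrix of interest is
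\begin{equation}\label{defi-i}
I^{(d)}:=\int_0^1P\big(X^{(d)}_u\big)\,\dd X^{(d)}_u\,Q\big(X^{(d)}_u\big)\ .
\end{equation}

\smallskip

Deya \cite{deya} gave a pathwise construction of this integral for $H>\frac13$. For $H\geq\frac12$, he proved that its tracial moments $\E[\Tr_d((I^{(d)})^r)]$, where $\Tr_d:=\frac1d\Tr$, converge to those of the corresponding integral $I^{(\infty)}$ against the non-commutative fractional Brownian motion (NC-fBm), constructed in \cite{biane-speicher,deya-schott-3}. This convergence is presented in \cite{deya} as a description of the mean spectral distribution, and it is one when $I^{(d)}$ is Hermitian. In general, however, $I^{(d)}$ is not normal, and a measure on $\C$ is not determined by the integrals of the monomials $z^r$. Our results address this gap from two sides:

\medskip

\noindent
$(i)$ The convergence of the moments can be improved into convergence of the eigenvalues. For $H>\frac14$ and $P,Q\neq0$, we show that the expected proportion of singular values of $I^{(d)}+A$ below $\eta$ is at most $C\eta^\theta$, uniformly in $d$, in $\eta>0$ and in the deterministic matrix $A$ (Theorem \ref{theo:lower}). For monomials, the range of exponents $\theta$ is optimal up to a factor $2$. We deduce that the spectral distribution of $I^{(d)}$ converges almost surely to the Brown measure of $I^{(\infty)}$, which has no atom (Theorem \ref{theo:conv}). This improvement does not extend to the whole class of controlled integrands of \cite{deya} (Proposition \ref{prop:counter}).

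\medskip

\noindent
$(ii)$ The moments may fail to distinguish the integral from the zero matrix. When $H=\frac12$, they all tend to $0$ for every It\^o integral (\ref{defi-i}) in which one polynomial is even and the other is odd (Proposition \ref{prop:vanish}). We solve the first such example, $\int_0^1X^{(d)}_u\,\dd X^{(d)}_u$, explicitly. Its spectrum converges almost surely to the planar domain
\begin{equation}\label{defi-sigma}
\Sigma:=\{0\}\cup\big\{z\neq0:\ |z|^2\leq\Lambda(\re(1/z))\big\}\ ,\qquad\Lambda(a):=\int_0^1(1-u)e^{2au}\,\dd u\ ,
\end{equation}
and the limit density is expressed through the root of one scalar equation (Theorem \ref{theo:example}).

\medskip

Convergence to the Brown measure has recently been established for a fixed polynomial in Ginibre matrices by Han \cite{han}, and in GUE matrices by Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{ckmyz}. The integral (\ref{defi-i}) is in general only a limit of such polynomials, and non-normal spectra are not stable under this kind of approximation. The work closest to $(i)$ is that of Brailovskaya, Cook, Kemp and Parraud \cite{bckp} on Brownian motions on $\mathrm{GL}(N,\C)$. We borrow from it the idea of using a short final time interval as a Gaussian perturbation. Our increments are not independent in general, and we control the error of this step differently, by interpolation in the dimension. As for $(ii)$, Brown measures have been computed for several models built on free Brownian motion \cite{biane-lehner,dhk,hall-ho}, and a self-adjoint free L\'evy area is studied in \cite{ortmann}. To our knowledge, the Brown measure of $\int X\,\dd X$ had not been determined.

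\smallskip

Section \ref{sec:lower} is devoted to the lower bound and the convergence theorem, and Section \ref{sec:example} to the examples.

\smallskip

We write $\delta X_{st}:=X_t-X_s$ and $\vp_d:=\E\Tr_d$, and $\|\cdot\|$ is the operator norm. For a $d\times d$ matrix $A$, we denote by $\mu_A$ and $\nu_A$ the empirical distributions of its eigenvalues and of its singular values, and we set $n_A(\eta):=\nu_A([0,\eta])$. A GUE matrix is a matrix with the law of $X^{(d)}_1$. The constants $c,C>0$ may change from line to line, and never depend on $d$.

\section{From singular values to eigenvalues}\label{sec:lower}

\subsection{The integral in finite and infinite dimension}\label{subsec:setting}

\

\smallskip

Let $(\mathcal A,\vp_\infty)$ be the tracial von Neumann algebra of a free Brownian motion, and let $W_k(f)$ be the multiple Wigner integral of $f\in L^2(\R_+^k)$, with $W_0(c)=c$. We use the following facts from \cite[Section 5.3]{biane-speicher}. The maps $W_k$ are isometries into mutually orthogonal subspaces of $L^2(\vp_\infty)$, and
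\begin{equation}\label{wigner}
\|W_k(f)\|\leq(k+1)\|f\|_{L^2}\ ,\qquad W_k(f)W_\ell(g)=\sum_{j=0}^{k\wedge\ell}W_{k+\ell-2j}(f\frown_jg)\ ,
\end{equation}
where $(f\frown_jg)(\mathbf s,\mathbf t):=\int f(\mathbf s,u_1,\ldots,u_j)\,g(u_j,\ldots,u_1,\mathbf t)\,\dd u$. We realize the NC-fBm as $X^{(\infty)}_t:=W_1(k_t)$, for real functions such that $\langle k_s,k_t\rangle=c_H(s,t)$, with $k_t=\1_{[0,t]}$ when $H=\frac12$.

\smallskip

If $F$ is a non-commutative polynomial in the letters $(X_t)_{t\in[0,1]}$, we write $F^{(d)}$ for its value at $X^{(d)}$, $1\leq d\leq\infty$.

\begin{definition}
A family of random matrices $F=(F^{(d)})_{1\leq d<\infty}$ is \emph{admissible of degree $n$} if there are non-commutative polynomials $F_k$ of degree at most $n$ such that, for each finite $d$, $F_k^{(d)}\to F^{(d)}$ in probability as $k\to\infty$.
\end{definition}

For polynomials of bounded degree in Gaussian variables, the $L^p(\Omega)$ norms with $p<\infty$ are equivalent by hypercontractivity, and convergence in probability implies convergence in these norms \cite[Theorems 5.10 and 6.12]{janson}. The admissible families therefore form a $\ast$-algebra.

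\begin{lemma}\label{lem:transfer}
If $F$ is admissible of degree $n$, then $F_k^{(\infty)}$ converges in norm to an element $F^{(\infty)}$ that only depends on $F$, and $F\mapsto F^{(\infty)}$ is a $\ast$-homomorphism. There exist $d_0$ and $C$, depending only on $n$, such that for every finite $d$,
\begin{equation}\label{transfer}
\|F^{(\infty)}\|+d\,\big\|\Tr_d(F^{(d)})-\vp_\infty(F^{(\infty)})\big\|_{L^4(\Omega)}\leq C\max_{1\leq e\leq d_0}\vp_e\big(F^{(e)\ast}F^{(e)}\big)^{1/2}\ .
\end{equation}
In particular, $\Tr_d(F^{(d)})\to\vp_\infty(F^{(\infty)})$ almost surely.
\end{lemma}

\begin{proof}
As in the polynomial method of \cite{cgtv}, we treat $1/d$ as a variable. Suppose first that $F$ is a polynomial, and call $M$ the maximum in (\ref{transfer}). We use the genus expansion for one and two traces (\cite[Lemma 3.4]{deya}, \cite[Chapter 5]{mingo-speicher}): if $u,u'$ are words, then $\vp_d(u^{(d)})$ and $\E[\Tr_d(u^{(d)})\Tr_d(u'^{(d)})]$ are polynomials in $d^{-2}$, of degree bounded in terms of the lengths of the words, with constant terms $\vp_\infty(u^{(\infty)})$ and $\vp_\infty(u^{(\infty)})\vp_\infty(u'^{(\infty)})$. Hence, for all $d\geq1$,
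$$\vp_d\big(F^{(d)\ast}F^{(d)}\big)=p_1(d^{-2})\ ,\qquad\E\big[|\Tr_d(F^{(d)})-\vp_\infty(F^{(\infty)})|^2\big]=p_2(d^{-2})\ ,$$
where $p_1,p_2$ are polynomials of degree less than some $d_0=d_0(n)$, with $p_1(0)=\vp_\infty(F^{(\infty)\ast}F^{(\infty)})$ and $p_2(0)=0$. By Lagrange interpolation, the coefficients of $p_i$ are bounded by $C\max_{e\leq d_0}|p_i(e^{-2})|$.

For $i=1$ this gives $p_1(0)\leq CM^2$. Since $F^{(\infty)}$ is a sum of Wigner integrals of order at most $n$, (\ref{wigner}) yields $\|F^{(\infty)}\|\leq CM$. It follows that $p_2(e^{-2})\leq CM^2$ for $e\leq d_0$, and so $p_2(d^{-2})\leq CM^2d^{-2}$ for all $d$. Hypercontractivity completes the proof of (\ref{transfer}) for polynomials.

Applied to differences of polynomials, (\ref{transfer}) shows that $F_k^{(\infty)}$ is a Cauchy sequence whose limit does not depend on the approximation. The algebraic identities and (\ref{transfer}) pass to the limit. The last assertion follows from the Borel--Cantelli lemma.
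\end{proof}

When $H>\frac14$, the dyadic linear interpolations of the entries of $X^{(d)}$ converge as rough paths \cite[Theorem 2]{coutin-qian}. The corresponding Lebesgue integrals (\ref{defi-i}) are non-commutative polynomials of bounded degree, and they converge to what we call the \emph{canonical} integral. For $H>\frac13$ this is the integral of \cite{deya}, taken in the Stratonovich sense if $H=\frac12$. When $H=\frac12$, the \emph{It\^o} integral is likewise a limit of dyadic Riemann sums.

\smallskip

\textit{In the rest of this section, $I^{(d)}$ is either the canonical integral with $H>\frac14$, or the It\^o integral with $H=\frac12$.} In both cases $I$ is admissible, and Lemma \ref{lem:transfer} defines $I^{(\infty)}\in\mathcal A$. For $H>\frac13$ it agrees with the integral of \cite{biane-speicher,deya-schott-3}, which is the limit of the same approximations. The lemma also gives the almost sure convergence of the joint moments of $(I^{(d)},I^{(d)\ast})$. Such moments do not control the eigenvalues, which is why we need the next estimate.

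\subsection{A dimension-free lower bound}

\

\smallskip

For a non-zero polynomial $P$, let $m_P$ be the largest multiplicity of a real root of $P$, with $m_P:=0$ if there is none.

\begin{theorem}\label{theo:lower}
Let $P,Q\neq0$, $m:=m_P+m_Q$ and $0<\theta<\frac{1}{2(m+1)}$. Let $I^{(d)}$ be the canonical integral $(H>\frac14)$ or the It\^o integral $(H=\frac12)$. There is $C=C(H,P,Q,\theta)$ such that for all $d\geq1$, all deterministic $A\in\C^{d\times d}$ and all $\eta>0$,
\begin{equation}\label{lower}
\E\big[n_{I^{(d)}+A}(\eta)\big]\leq C\eta^\theta\ ,\qquad\big\|\big(n_{I^{(d)}+A}(\eta)-C\eta^\theta\big)_+\big\|_{L^4(\Omega)}\leq Cd^{-1/2}\ .
\end{equation}
\end{theorem}

Thus, by Markov's inequality, the $k$-th smallest singular value of $I^{(d)}+A$ exceeds $(tk/d)^{1/\theta}$ with probability at least $1-Ct$, for all $1\leq k\leq d$ and $t>0$.

\smallskip

Recall that $d\,n_A(\eta)$ is the largest dimension of a subspace on which $|Av|\leq\eta|v|$. Consequently, for all $A,A'$ and all invertible $B,B'$,
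\begin{equation}\label{count}
\begin{gathered}
n_A(\eta)\leq n_{A'}(2\eta)+\nu_{A-A'}\big((\eta,\infty)\big)\ ,\qquad|n_A(\eta)-n_{A'}(\eta)|\leq\tfrac1d\operatorname{rank}(A-A')\ ,\\
n_{BAB'}(\eta)\leq n_A\big(\|B^{-1}\|\,\|B'^{-1}\|\,\eta\big)\ .
\end{gathered}
\end{equation}
These inequalities will reduce the theorem to the case of a single GUE matrix. For Hermitian shifts, the next lemma is the Wegner estimate of \cite{apsss}, and bounds for non-Hermitian shifts appear in \cite[Appendix A]{bckp}. We need the linear dependence on $\eta$ at all scales. The proof combines the negative second moment identity of Tao and Vu \cite{tao-vu} with a rotation argument of Kane \cite{kane}.

\begin{lemma}\label{lem:gue}
There is a universal constant $C$ such that, for a $d\times d$ GUE matrix $G$, every $A\in\C^{d\times d}$ and every $\eta>0$,
$$\E\big[n_{A+G}(\eta)\big]\leq C\eta\ ,\qquad\big\|n_{A+G}(\eta)-\E[n_{A+G}(\eta)]\big\|_{L^4(\Omega)}\leq Cd^{-1/2}\ .$$
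\end{lemma}

\begin{proof}
Set $Y:=A+G$ and $\mathsf N:=d\,n_Y(\eta)$. The matrix $Y$ is a.s. invertible, since $\det Y$ is a non-zero polynomial in the real coordinates of $G$. Changing one of the $d$ independent vectors $(G(i,j))_{j\leq i}$ changes $\mathsf N$ by at most $2$, so the second estimate follows from the bounded differences inequality.

\smallskip

\noindent
\textit{Step 1: for every integer $k\geq2$, $\E[(\mathsf N-k)_+]\leq\eta^2d^2/(k-1)$.} We may assume that $k<d$. Let $Y'$ consist of the first $d-k$ rows of $Y$, and let $D_j$ be the distance from the $j$-th row of $Y'$ to the span of the others. By interlacing, $Y'Y'^\ast$ has at least $\mathsf N-k$ eigenvalues in $[0,\eta^2]$, so
$$(\mathsf N-k)_+\leq\eta^2\Tr\big((Y'Y'^\ast)^{-1}\big)=\eta^2\sum_jD_j^{-2}\ .$$
Deleting the $j$-th column can only decrease $D_j$. After this deletion, the $j$-th row is independent of the others, and it is a shift of a vector of $d-1$ independent complex Gaussian variables of variance $1/d$. The other rows span a subspace of codimension at least $k$ in $\C^{d-1}$. By Anderson's inequality, $dD_j^2$ therefore dominates a Gamma variable of parameter $k$ stochastically. Thus $\E[D_j^{-2}]\leq d/(k-1)$.

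\smallskip

\noindent
\textit{Step 2: $\PP(\mathsf N\geq1)\leq Cd\eta$.} Let $G'$ be an independent copy of $G$. Let $G(t)$ be obtained from $G$ by replacing its first row and column with those of $G\cos t+G'\sin t$. Then $p(t):=\det(A+G(t))$ equals $e^{-2\imath t}\tilde p(e^{\imath t})$, where $\tilde p$ is a.s. a non-zero polynomial of degree at most $4$. If $\zeta_j$ are the roots of $\tilde p$,
$$|p'(t)/p(t)|\leq2+\sum_j|e^{\imath t}-\zeta_j|^{-1}\ ,$$
so the set $\{t\in[0,2\pi]:|p'(t)/p(t)|\geq\lambda\}$ has measure at most $C/\lambda$. The law of $(G(t),\dot G(t))$ does not depend on $t$, whence $\PP(|p'(0)/p(0)|\geq\lambda)\leq C/\lambda$.

Given $G$, the variable $p'(0)/p(0)=\Tr(Y^{-1}\dot G(0))$ is centered Gaussian in $\C\simeq\R^2$. Its second absolute moment is at least $|Y^{-1}e_1|^2/d$, where $e_1$ is the first basis vector. Its modulus therefore exceeds $|Y^{-1}e_1|/\sqrt d$ with conditional probability at least a universal $c>0$, and so
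$$\PP\big(|Y^{-1}e_1|\geq\lambda\sqrt d\big)\leq C/\lambda\ .$$
As $A$ is arbitrary and $G$ is unitarily invariant, we may replace $e_1$ with any unit vector, and hence with an independent uniform unit vector $v$. Given $G$, one has $|Y^{-1}v|\geq\|Y^{-1}\|/\sqrt d$ with probability at least $\PP(|v_1|^2\geq1/d)\geq\frac13$. Hence $\PP(\|Y^{-1}\|\geq\lambda d)\leq C/\lambda$, and we take $\lambda=1/(d\eta)$.

\smallskip

If $d\eta\geq1$, Step 1 with $k=\lceil d\eta\rceil+1$ gives $\E[\mathsf N]\leq4d\eta$. If $d\eta<1$, the two steps give $\E[\mathsf N]\leq2\PP(\mathsf N\geq1)+\E[(\mathsf N-2)_+]\leq Cd\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
We may assume that $\eta\leq1$, and we omit the superscript $(d)$. Set $\beta:=1-(m+1)\theta>\frac12$. Choose $\ep=2^{-j}$, $j\geq1$, such that $\frac12\eta^\beta\leq\ep^H\leq\eta^\beta$. With $s:=1-\ep$, define $R$ by
\begin{equation}\label{split}
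I=\int_0^sP(X_u)\,\dd X_u\,Q(X_u)+P(X_s)\,\delta X_{s1}\,Q(X_s)+R\ .
\end{equation}

\noindent
\textit{The remainder.} The family $R$ is admissible, with a degree independent of $\ep$. Expanding $X_u=X_s+\delta X_{su}$, we can write each entry of $R$ as a finite combination of integrals $\int_s^1\mathsf m(\delta X_{su})\,\dd X_u(k,\ell)$. Here $\mathsf m$ is a non-constant monomial in the entries, and the coefficients are polynomials in the entries of $X_s$. By self-similarity and stationarity of the increments, such an integral has the law of $\ep^{H(1+\deg\mathsf m)}\int_0^1\mathsf m(X_u)\,\dd X_u(k,\ell)$. In each fixed dimension, $R$ is therefore $O(\ep^{2H})$ in every $L^p(\Omega)$, $p<\infty$.

Fix an integer $p$ such that $2p(2\beta-1)\geq\theta$, and apply Lemma \ref{lem:transfer} to $F:=\eta^{-2p}(R^\ast R)^p$. The right-hand side of (\ref{transfer}) is at most $C\eta^{-2p}\ep^{4Hp}\leq C\eta^\theta$. Hence, in every dimension,
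\begin{equation}\label{remainder}
\nu_R\big((\eta,\infty)\big)\leq\Tr_d(F)\leq C\eta^\theta+V\ ,\quad\text{with}\quad\|V\|_{L^4(\Omega)}\leq C\eta^\theta d^{-1}\ .
\end{equation}

\noindent
\textit{The last increment.} Let $\mathcal F_s$ be generated by $(X_u)_{u\leq s}$. Gaussian conditioning gives
$$\delta X_{s1}=\E[\delta X_{s1}\,|\,\mathcal F_s]+\sigma G\ ,$$
where $G$ is a GUE matrix independent of $\mathcal F_s$, and $\sigma^2$ is the conditional variance at time $1$ of a scalar fractional Brownian motion, given its path on $[0,s]$. By the Mandelbrot--van Ness representation, $\sigma^2\geq c\int_s^1(1-u)^{2H-1}\dd u$, so $\sigma\geq c\,\eta^\beta$.

\smallskip

\noindent
\textit{The roots of $P$ and $Q$.} Let $\tilde P:\R\to\C$ be equal to $1$ within distance $\eta^\theta$ of the real roots of $P$, and to $P$ elsewhere. Define $\tilde Q$ similarly, and set $B:=\tilde P(X_s)$, $B':=\tilde Q(X_s)$. Then $\|B^{-1}\|\,\|B'^{-1}\|\leq C\eta^{-m\theta}$ and
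$$\tfrac1d\operatorname{rank}\big(P(X_s)\,G\,Q(X_s)-BGB'\big)\leq2\sum_{x\in\R:\,P(x)Q(x)=0}n_{X_s-x}(\eta^\theta)\ .$$
By (\ref{split}), there is an $\mathcal F_s$-measurable matrix $A'$ such that
$$I+A=\sigma B(A'+G)B'+\sigma\big(P(X_s)\,G\,Q(X_s)-BGB'\big)+R\ .$$
Since $1-\beta-m\theta=\theta$, the inequalities (\ref{count}) give
$$n_{I+A}(\eta)\leq n_{A'+G}(C\eta^\theta)+2\sum_{x\in\R:\,P(x)Q(x)=0}n_{X_s-x}(\eta^\theta)+\nu_R\big((\eta,\infty)\big)\ .$$
We apply Lemma \ref{lem:gue} to the first term conditionally on $\mathcal F_s$, and to the second one through the GUE matrix $s^{-H}X_s$, recalling that $s\geq\frac12$. Together with (\ref{remainder}), this proves both estimates in (\ref{lower}).
\end{proof}

\begin{remark}
If $P(x)=x^p$, $Q(x)=x^q$ and $d=1$, the canonical integral is $X_1^{m+1}/(m+1)$, so $\E[n_{I^{(1)}}(\eta)]$ is of order $\eta^{1/(m+1)}$ as $\eta\to0$. For these integrals, the supremum of the exponents for which (\ref{lower}) holds thus lies between $\frac{1}{2(m+1)}$ and $\frac1{m+1}$. We do not determine its exact value.
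\end{remark}

\subsection{Convergence of the spectral distribution}

\

\smallskip

The Brown measure of $T\in\mathcal A$ is the distribution $\mu_T:=\frac1{2\pi}\Delta_z\,\vp_\infty(\log|T-z|)$. It is a probability measure carried by the spectrum of $T$ \cite{brown}.

\begin{theorem}\label{theo:conv}
Under the assumptions of Theorem \ref{theo:lower}, $\mu_{I^{(d)}}$ converges weakly to $\mu_{I^{(\infty)}}$, almost surely. Moreover, $\mu_{I^{(\infty)}}$ gives mass at most $Cr^\theta$ to every disc of radius $r$.
\end{theorem}

\begin{proof}
We use Girko's criterion in the form of \cite[Lemma 4.3]{bordenave-chafai}. Suppose that for almost every $z$, almost surely, $\nu_{A_d-z}$ converges weakly to a deterministic $\nu_z$ and $\log$ is uniformly integrable for $(\nu_{A_d-z})_d$. Then $\mu_{A_d}$ converges a.s. to a probability measure $\mu$ such that $\int\log|z-\lambda|\,\mu(\dd\lambda)=\int\log t\,\nu_z(\dd t)$ for almost every $z$.

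Fix $z$, and write $\nu_d,n_d$ for $\nu_{I^{(d)}-z},n_{I^{(d)}-z}$. By Lemma \ref{lem:transfer}, the even moments of $\nu_d$ converge a.s. to those of the bounded operator $|I^{(\infty)}-z|$. This gives the weak convergence, and the uniform integrability at infinity. For the integrability at $0$, set
$$\Gamma_d:=\int_0^1\big(n_d(\eta)-C\eta^\theta\big)_+\frac{\dd\eta}{\eta}\ ,$$
with $C$ as in (\ref{lower}). Since $n_d\leq1$, the positive part has $L^4(\Omega)$ norm at most $C\min(d^{-1/2},\eta^{\theta/4})$. Thus $\|\Gamma_d\|_{L^4(\Omega)}\leq Cd^{-1/2}\log(2d)$, and a.s. the $\Gamma_d$ are finite and tend to $0$. The uniform integrability follows, because for $0<r<1$,
$$\int_{[0,r^2]}|\log t|\,\nu_d(\dd t)\leq2\int\log_+(r/t)\,\nu_d(\dd t)=2\int_0^rn_d(\eta)\frac{\dd\eta}{\eta}\leq Cr^\theta+2\Gamma_d\ .$$

Finally, Weyl's inequalities for the matrix $(I^{(d)}-z)^{-1}$ give
$$\mu_{I^{(d)}}\big(\{|\lambda-z|<r\}\big)\leq\int\log_+\frac{er}{|\lambda-z|}\,\mu_{I^{(d)}}(\dd\lambda)\leq\int_0^{er}n_d(\eta)\frac{\dd\eta}{\eta}\ .$$
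The right-hand side has expectation at most $Cr^\theta$, and we conclude by Fatou's lemma.
\end{proof}

\section{A spectrum that the moments do not see}\label{sec:example}

Until Section \ref{subsec:extension}, we take $H=\frac12$, and all integrals are It\^o integrals.

\subsection{Vanishing of the tracial moments}

\begin{proposition}\label{prop:vanish}
Let $H=\frac12$, and let $P,Q$ be non-zero polynomials, one even and the other odd. Then the It\^o integral satisfies $\vp_d((I^{(d)})^r)\to0$ for every $r\geq1$, while its limit spectral distribution has no atom.
\end{proposition}

In other words, $I^{(d)}$ converges to $0$ in the sense of \cite[Definition 3.2]{deya}.

\begin{proof}
Write $X:=X^{(\infty)}$, and let $I_t$ be the integral over $[0,t]$. By the free It\^o formula \cite[Section 4]{biane-speicher}, $I_1^r$ is the sum of a stochastic integral, whose trace is zero, and of
$$\sum_{i+j+k=r-2}\int_0^1\vp_\infty\big(Q(X_t)I_t^jP(X_t)\big)\,I_t^iP(X_t)Q(X_t)I_t^k\,\dd t\ .$$
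The substitution $X\mapsto-X$ preserves $\vp_\infty$, leaves $I_t$ unchanged, and changes the sign of $Q(X_t)I_t^jP(X_t)$. All these terms therefore vanish, and $\vp_\infty(I_1^r)=0$. It remains to apply Lemma \ref{lem:transfer} and Theorem \ref{theo:conv}.
\end{proof}

\subsection{The limit spectrum of $\int X\,\dd X$}

\

\smallskip

Set $Z^{(d)}:=\int_0^1X^{(d)}_u\,\dd X^{(d)}_u$ and $Z:=Z^{(\infty)}$. By \cite[Proposition 2.10]{deya}, the Stratonovich integral is $Z^{(d)}+\frac12$, so what follows describes it as well.

The function $\Lambda$ in (\ref{defi-sigma}) is increasing, with $\Lambda(a)\geq c/(1+|a|)$. Hence $\Sigma$ is a compact neighbourhood of $0$. For $q\geq0$ and $x\in\R$, define
$$\psi(q):=\sqrt q\coth\sqrt q\ ,\qquad h_x(q):=\frac{\psi(q)-1}{2q}+(1+2x)\psi'(q)\ .$$
These functions extend analytically across $q=0$, and the partial fraction expansion of $\coth$ gives
\begin{equation}\label{series}
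\frac{\psi(q)-1}{2q}=\sum_{k\geq1}\frac1{q+\pi^2k^2}\ ,\qquad\psi'(q)=\sum_{k\geq1}\frac{2\pi^2k^2}{(q+\pi^2k^2)^2}\ .
\end{equation}

\begin{theorem}\label{theo:example}
Let $H=\frac12$.

\noindent
$(i)$ The spectrum of $Z$ and the support of $\mu_Z$ are both equal to $\Sigma$.

\noindent
$(ii)$ For $z=x+\imath y\in\Sigma$, one has $x>-\frac12$, and the equation
\begin{equation}\label{equ-q}
q\,h_x(q)+\frac{y^2}{h_x(q)}=1
\end{equation}
has a unique solution $q\geq0$. The measure $\mu_Z$ has a bounded density, given on $\Sigma$ by
\begin{equation}\label{density}
\varrho(z)=\frac{1}{\pi(1+2x)^2}+\frac{1+h'/h^2-2\kappa\,\psi'(q)^2}{2\pi\,(h+\kappa h')}\ ,
\end{equation}
where $h:=h_x(q)$, $h':=h_x'(q)$ and $\kappa:=2q-1/h$.

\noindent
$(iii)$ Almost surely, $\mu_{Z^{(d)}}$ converges weakly to $\mu_Z$, and the spectrum of $Z^{(d)}$ converges to $\Sigma$ in the Hausdorff distance.
\end{theorem}

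Although all the moments of $Z$ vanish, $\mu_Z$ is not rotation invariant. If $t_-<0<t_+$ are the real roots of $e^t=t+5$, then
$$\Sigma\cap\R=[2/t_-,2/t_+]\approx[-0.40,1.03]\ ,\qquad\Sigma\cap\imath\R=\imath\big[-1/\sqrt2,1/\sqrt2\big]\ .$$
Since $|z|^2\leq\Lambda(1/|z|)$ on $\Sigma\setminus\{0\}$, the spectral radius of $Z^{(d)}$ tends a.s. to $2/t_+$.

\smallskip

We will use the reduction to a self-adjoint $2\times2$ matrix, as in \cite{bss}. The starting point is a formula for the operator-valued $R$-transform of a double Wigner integral. We derive it from a resolvent series, which also locates the spectrum, in the spirit of \cite{lehner}. A square-integrable kernel $L$ on $[0,1]^2$ is identified with the Hilbert--Schmidt operator $f\mapsto\int L(\cdot,t)f(t)\,\dd t$, and $W_k$ acts entrywise on matrix-valued kernels.

\begin{lemma}\label{lem:resolvent}
Let $\bk\in L^2([0,1]^2;\C^{k\times k})$, and let $g\in\C^{k\times k}$ be such that $g$ and $1-g\bk$ are invertible. Set
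$$T:=\bk(1-g\bk)^{-1}\ ,\qquad\mathcal R(g):=\iint\bk(s,t)\,g\,T(t,s)\,\dd s\,\dd t\ .$$
If $\|gT\|_{\mathrm{HS}}<1$, then $g^{-1}+\mathcal R(g)-W_2(\bk)$ is invertible, and $\mathrm{Id}\otimes\vp_\infty$ maps its inverse to $g$.
\end{lemma}

\begin{proof}
Let $f_0:=g$ and $f_n(t_1,\ldots,t_{2n}):=gT(t_1,t_2)\,gT(t_3,t_4)\cdots gT(t_{2n-1},t_{2n})\,g$. By (\ref{wigner}), $\|W_{2n}(f_n)\|\leq C(2n+1)\|gT\|_{\mathrm{HS}}^n$, so $\Xi:=\sum_{n\geq0}W_{2n}(f_n)$ converges in norm. The product formula gives
$$W_2(\bk)W_{2n}(f_n)=W_{2n+2}(\bk\otimes f_n)+W_{2n}\big((\bk gT)\otimes f_{n-1}\big)+\mathcal R(g)W_{2n-2}(f_{n-1})\ .$$
Here $\otimes$ concatenates the variables and multiplies the matrices, and the last two terms are absent for $n=0$. Since $\bk+\bk gT=T$ and $T\otimes f_n=g^{-1}f_{n+1}$, summing over $n$ yields
$$W_2(\bk)\,\Xi=g^{-1}(\Xi-g)+\mathcal R(g)\,\Xi\ .$$
So $\Xi$ is a right inverse of $g^{-1}+\mathcal R(g)-W_2(\bk)$. In a finite von Neumann algebra a right inverse is an inverse, and $(\mathrm{Id}\otimes\vp_\infty)(\Xi)=f_0=g$.
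\end{proof}

We have $Z=W_2(K)$, where $K(s,t):=\1_{s<t}$ is the Volterra kernel. For $w\in\C$, the operator $T_w:=K(1-wK)^{-1}$ has kernel $e^{w(t-s)}\1_{s<t}$, so $\|T_w\|_{\mathrm{HS}}^2=\Lambda(\re w)$ and $\mathcal R(w)=0$. With $k=1$ and $g=1/z$, the lemma shows that
\begin{equation}\label{outside}
z-Z\ \text{is invertible and}\ \ \vp_\infty\big((z-Z)^{-1}\big)=1/z\quad\text{for every}\ z\notin\Sigma\ .
\end{equation}

To go inside $\Sigma$, fix $z=x+\imath y$, set $Y:=z-Z$, and for $\eta>0$ define
$$w_\eta(z)=a+\imath b:=\vp_\infty\big(Y^\ast(YY^\ast+\eta^2)^{-1}\big)\ ,\qquad v:=\eta\,\vp_\infty\big((YY^\ast+\eta^2)^{-1}\big)>0\ ,$$
as well as $q:=a^2+v^2$ and $N:=q+b^2$. Since $w_\eta=\partial_z\vp_\infty(\log(YY^\ast+\eta^2))$, monotone convergence gives
\begin{equation}\label{brown-w}
\mu_Z=\lim_{\eta\to0}\tfrac1\pi\,\partial_{\bar z}w_\eta\quad\text{in the sense of distributions.}
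\end{equation}

\begin{lemma}\label{lem:system}
For $a\in\R$ and $\tau\geq0$, let $f(a,\tau):=\log\det(1+\tau T_a^\ast T_a)$. Then
\begin{equation}\label{formula-f}
f(a,\tau)=a+\log\frac{\sinh\sqrt q}{\sqrt q}+\log\big(\psi(q)-a\big)\ ,\qquad q=a^2+\tau\ .
\end{equation}
For all $z\in\C$ and $\eta>0$, with the derivatives of $f$ taken at $(a,v^2)$,
\begin{equation}\label{system}
x=\frac aN-\frac12\partial_af\ ,\qquad y=-\frac bN\ ,\qquad\eta=v\Big(\frac1N-\partial_\tau f\Big)\ .
\end{equation}
\end{lemma}

\begin{proof}
Formula (\ref{formula-f}) is the classical Cameron--Martin formula for the Ornstein--Uhlenbeck process, whose proof we recall. Under $\PP_a$, let $\dd U=aU\dd t+\dd B$ with $U_0=0$ and $B$ a Brownian motion. The covariance operator of $U$ is $T_a^\ast T_a$. For $\tau>0$ and $\rho:=\sqrt q$, Girsanov's theorem gives
$$e^{-f/2}=\E_a\big[e^{-\frac\tau2\int_0^1U_t^2\dd t}\big]=\E_\rho\big[e^{-\frac{\rho-a}2(U_1^2-1)}\big]=e^{\frac{\rho-a}2}\Big(1+(\rho-a)\frac{e^{2\rho}-1}{2\rho}\Big)^{-1/2}\ .$$
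Thus $e^f=e^a(\cosh\rho-a\rho^{-1}\sinh\rho)$, which is (\ref{formula-f}). In particular, $f$ is real-analytic on a neighbourhood of $\R\times[0,\infty)$.

Now set
$$\bk:=\begin{pmatrix}0&K\\K^\ast&0\end{pmatrix}\ ,\qquad\zeta:=\begin{pmatrix}\imath\eta&z\\\bar z&\imath\eta\end{pmatrix}\ ,\qquad g:=\begin{pmatrix}-\imath v&\bar w\\w&-\imath v\end{pmatrix}\ ,\quad w:=a+\imath b\ .$$
Block inversion shows that $g=(\mathrm{Id}\otimes\vp_\infty)((\zeta-W_2(\bk))^{-1})$. Suppose that $\eta$ is large, so that $g$ is small. By Lemma \ref{lem:resolvent}, the same identity holds with $\zeta':=g^{-1}+\mathcal R(g)$ in place of $\zeta$. The map $\gamma\mapsto(\mathrm{Id}\otimes\vp_\infty)(\gamma(1-W_2(\bk)\gamma)^{-1})$ is injective near $0$, since its differential at $0$ is the identity. Both $\zeta^{-1}$ and $\zeta'^{-1}$ are small, so
\begin{equation}\label{dyson}
\zeta=g^{-1}+\mathcal R(g)\ .
\end{equation}
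For small $g$, let $\mathcal L(g):=-\sum_{n\geq2}\frac1n\Tr((g\bk)^n)$. Its derivative in a direction $\dot g$ is $-\Tr(\dot g\,\mathcal R(g))$. Hence (\ref{dyson}) says that $g$ is a critical point of
$$g\mapsto\Tr(\zeta g)-\log\det g+\mathcal L(g)\ .$$

We compute $\mathcal L$ on small matrices $g$ of the above form, using the factorization
$$1-g\bk=\begin{pmatrix}1&\imath vT_w\\\imath vT_w^\ast&1\end{pmatrix}\begin{pmatrix}1-\bar wK^\ast&0\\0&1-wK\end{pmatrix}\ .$$
If $K$ is replaced with the nilpotent finite-rank kernel $\1_{\lfloor ns\rfloor<\lfloor nt\rfloor}$, then $\Tr(g\bk)=0$ and the second factor has determinant $1$. In that case $\mathcal L(g)=\log\det(1-g\bk)=\log\det(1+v^2T_w^\ast T_w)$. The first and last members are continuous in the Hilbert--Schmidt norm of the kernel, so they also agree for $K$. Conjugation by the function $e^{\imath bt}$ turns $T_w$ into $T_a$, and therefore $\mathcal L(g)=f(a,v^2)$.

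Consequently, $(a,b,v)$ is a critical point of
$$2\eta v+2(xa-yb)-\log(a^2+b^2+v^2)+f(a,v^2)\ ,$$
which is (\ref{system}) for large $\eta$. Both sides of each equation are real-analytic in $\eta\in(0,\infty)$, so the equations hold for all $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:example}]
From (\ref{formula-f}), in which $\psi(q)>\sqrt q\geq|a|$, we get
\begin{equation}\label{deriv-f}
\partial_\tau f=\frac{\psi(q)-1}{2q}+\frac{\psi'(q)}{\psi(q)-a}\ ,\qquad\partial_af=1-\frac1{\psi(q)-a}+2a\,\partial_\tau f\ .
\end{equation}
From the definition of $f$, we also have $\partial_af(a,0)=0$ and $\partial_\tau f(a,0)=\Lambda(a)$.

\smallskip

\noindent
\textit{Step 1: a priori bounds.} The third equation in (\ref{system}) gives $N\partial_\tau f<1$. By (\ref{deriv-f}) and (\ref{series}), $\partial_\tau f\geq c/(1+\sqrt q)\geq c/(1+\sqrt N)$. Hence $N$ is bounded, uniformly in $z$ and $\eta$. Moreover, by (\ref{system}),
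$$N^{-1}=\big(x+\tfrac12\partial_af\big)^2+y^2+\big(\eta+v\,\partial_\tau f\big)^2\ ,$$
so for fixed $z$, $N$ stays away from $0$ as $\eta\to0$. Every limit point $(a,b,v)$ as $\eta\to0$ therefore solves (\ref{system}) with $\eta=0$, and satisfies $N\partial_\tau f\leq1$.

\smallskip

\noindent
\textit{Step 2: the limit on $\Sigma$.} Let $z\in\Sigma$. We claim that every such limit point satisfies
\begin{equation}\label{limit-system}
x=\frac aN-\frac12\partial_af\ ,\qquad y=-\frac bN\ ,\qquad N\partial_\tau f=1\ .
\end{equation}
This is clear if $v>0$. If $v=0$, the first two equations read $z=1/(a+\imath b)$. Then $N\partial_\tau f=\Lambda(\re(1/z))/|z|^2\geq1$, and equality holds by Step 1.

Consider any solution of (\ref{limit-system}) with $v\geq0$. By (\ref{deriv-f}), the first equation becomes $1+2x=1/(\psi(q)-a)$. Thus $x>-\frac12$, and $1/N=\partial_\tau f=h_x(q)$. It follows that
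\begin{equation}\label{cauchy}
a+\imath b=\psi(q)-\frac1{1+2x}-\frac{\imath y}{h_x(q)}\ ,
\end{equation}
and the relation $N=q+b^2$ becomes (\ref{equ-q}).

For $x>-\frac12$, (\ref{series}) shows that $h_x$ is positive and decreasing. Also
$$2q\,h_x(q)=\psi(q)-1+(1+2x)\Big(\psi(q)-\frac{q}{\sinh^2\sqrt q}\Big)$$
has a positive derivative on $[0,\infty)$, because $\psi'>0$ and $q/\sinh^2\sqrt q$ decreases. The left-hand side of (\ref{equ-q}) therefore has a positive derivative in $q$, and increases from $y^2/h_x(0)$ to $\infty$. As $h_x(0)=\frac12+\frac23x$, equation (\ref{equ-q}) with $x>-\frac12$ has a solution exactly when $z$ lies in the convex set
$$\Pi:=\big\{x+\imath y:\ x>-\tfrac12\ ,\ y^2\leq\tfrac12+\tfrac23x\big\}\ ,$$
and this solution is unique. For $z\in\Pi$, let $\omega(z)$ be the right-hand side of (\ref{cauchy}). By the implicit function theorem, $\omega$ is locally the restriction to $\Pi$ of a real-analytic function. We have shown that $\Sigma\subset\Pi$, and that $w_\eta\to\omega$ on $\Sigma$.

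\smallskip

\noindent
\textit{Step 3: the density.} By (\ref{outside}) and Steps 1 and 2, $w_\eta$ converges boundedly to the function $w_0$ equal to $\omega$ on $\Sigma$ and to $1/z$ elsewhere. If $z\in\partial\Sigma$, then $|z|^2=\Lambda(\re(1/z))$, so $a+\imath b=1/z$, $v=0$ solves (\ref{limit-system}). By the uniqueness in Step 2, $\omega(z)=1/z$ there.

The function $\omega$ is Lipschitz on the compact convex hull of $\Sigma$, and $1/z$ is Lipschitz on the closure of $\C\setminus\Sigma$. Hence $w_0$ is Lipschitz on $\C$. By (\ref{brown-w}), $\mu_Z$ has a bounded density, which vanishes outside $\Sigma$ and equals $\frac1{2\pi}(\partial_x\re\omega-\partial_y\operatorname{Im}\omega)$ almost everywhere on $\Sigma$.

By (\ref{equ-q}), $q-y^2/h^2=\kappa$. The $q$-derivative of the left-hand side of (\ref{equ-q}) is thus $D:=h+\kappa h'$, which is positive by Step 2. Implicit differentiation gives $\partial_xq=-2\kappa\psi'(q)/D$ and $\partial_yq=-2y/(hD)$. Therefore
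$$\partial_x\re\omega=\frac2{(1+2x)^2}-\frac{2\kappa\,\psi'(q)^2}{D}\ ,\qquad-\partial_y\operatorname{Im}\omega=\frac1h+\frac{2y^2h'}{h^3D}=\frac{1+h'/h^2}{D}\ .$$
This proves $(ii)$.

\smallskip

\noindent
\textit{Step 4: the support.} Formula (\ref{density}) defines a real-analytic function on the interior of $\Pi$, which is connected. This function is not identically zero, since $\mu_Z$ has mass $1$, so it is non-zero almost everywhere. Besides, $\Sigma$ is the closure of its interior: increasing $|\operatorname{Im}(1/z)|$ with $\re(1/z)$ fixed makes the inequality in (\ref{defi-sigma}) strict. Hence the support of $\mu_Z$ is $\Sigma$. The spectrum of $Z$ contains this support, and is contained in $\Sigma$ by (\ref{outside}). This proves $(i)$.

\smallskip

\noindent
\textit{Step 5: absence of outliers.} The weak convergence in $(iii)$ is Theorem \ref{theo:conv}. In view of $(i)$, it remains to show that the spectrum of $Z^{(d)}$ eventually lies in any given neighbourhood of $\Sigma$.

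Let $A$ be an adapted matrix process such that $\int_0^1\|A_u\|^2\dd u\leq\sigma^2$. For unit vectors $e,e'$, the real and imaginary parts of $\langle e,(\int_0^tA\,\dd X^{(d)})e'\rangle$ are martingales with brackets at most $\sigma^2/d$. The exponential martingale inequality, with a union bound over $e,e'$ in a $\frac14$-net of cardinality at most $9^{2d}$, gives a universal $C_0$ such that
$$\PP\Big(\sup_{t\leq1}\Big\|\int_0^tA_u\,\dd X^{(d)}_u\Big\|>C_0\sigma\Big)\leq e^{-d}\ .$$
Fix $n$. We apply this first to $A=\1_{[i/n,(i+1)/n]}\mathrm{Id}$ for $0\leq i<n$. We then apply it to $A_u=X^{(d)}_u-X^{(d)}_{\lfloor nu\rfloor/n}$, replaced with $0$ whenever its norm exceeds $C_0n^{-1/2}$. If $Z_n^{(d)}$ is the Riemann sum with step $1/n$, the Borel--Cantelli lemma yields
$$\limsup_{d\to\infty}\|Z^{(d)}-Z^{(d)}_n\|\leq C_0^2\,n^{-1/2}\quad\text{a.s.}$$
By (\ref{wigner}), also $\|Z-Z_n^{(\infty)}\|\leq3n^{-1/2}$.

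By the theorem of Haagerup and Thorbj{\o}rnsen \cite{ht}, the norm of a polynomial in independent GUE matrices converges a.s. to its norm at free semicircular variables. Applying this to polynomials in $(Z_n^{(d)},Z_n^{(d)\ast})$ and letting $n\to\infty$, we find that $\|p(Z^{(d)},Z^{(d)\ast})\|\to\|p(Z,Z^\ast)\|$ a.s. for each polynomial $p$. Take $p(Z,Z^\ast)=M-(Z-z)^\ast(Z-z)$ with $M$ large. For $z\notin\Sigma$, the smallest singular value of $Z^{(d)}-z$ then tends to $\|(Z-z)^{-1}\|^{-1}>0$. It is a $1$-Lipschitz function of $z$, so a.s. the convergence is uniform on compact subsets of $\C\setminus\Sigma$. Since $\|Z^{(d)}\|$ is a.s. bounded, the proof is complete.
\end{proof}

\subsection{About the extension to controlled biprocesses}\label{subsec:extension}

\

\smallskip

For $H>\frac13$, the canonical integral of \cite{deya} is defined for all controlled biprocesses \cite[Definition 2.3]{deya}. The simplest ones are the linear biprocesses
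$$\mathbf U_t=\sum_iA_iX^{(d)}_tB_i\otimes C_i\ ,\qquad\text{with integral}\quad\sum_i\int_0^1A_iX^{(d)}_uB_i\,\dd X^{(d)}_u\,C_i\ ,$$
where $A_i,B_i,C_i$ are deterministic. They are adapted, with a constant derivative and no remainder. Their size in the projective norms of \cite{deya-schott} is controlled by $\sum_i\|A_i\|\|B_i\|\|C_i\|$. Even with a dimension-free bound on this quantity, the classical instability of the shift matrix \cite[Example 1.2]{bordenave-chafai} prevents an extension of Theorem \ref{theo:conv}.

\begin{proposition}\label{prop:counter}
Let $H>\frac13$. There exist linear biprocesses $\mathbf U^{(d)}$ with $\sum_i\|A_i\|\|B_i\|\|C_i\|\leq2$ whose canonical integrals $J^{(d)}$ have the following property. Almost surely, all the joint tracial moments of $(J^{(d)},J^{(d)\ast})$ converge, but $\mu_{J^{(d)}}$ has no weak limit.
\end{proposition}

\begin{proof}
Let $S_d$ be the cyclic shift on $\C^d$ if $d$ is even, and the nilpotent shift if $d$ is odd. In each dimension the two shifts are contractions that differ by a matrix of rank one. The joint moments of $(S_d,S_d^\ast)$ therefore converge to those of a Haar unitary.

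Let $\mathbf U^{(d)}_t$ be the average of $2S_dVX^{(d)}_t\otimes V^\ast$ over the signed permutation matrices $V$. The average of $VYV^\ast$ is $\Tr_d(Y)\,\mathrm{Id}$, so by the chain rule
$$J^{(d)}=2S_d\int_0^1\Tr_d\big(X^{(d)}_u\,\dd X^{(d)}_u\big)=\Tr_d\big((X^{(d)}_1)^2\big)\,S_d\ .$$
The scalar factor tends a.s. to $1$. Hence the moments converge, whereas $\mu_{J^{(d)}}$ equals the Dirac mass at $0$ for odd $d$, and tends to the uniform law on the unit circle along even $d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{apsss} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin: Matrix regularizing effects of Gaussian perturbations. \textit{Commun. Contemp. Math.} \textbf{19} (2017).

\bibitem{bss} S. Belinschi, P. \'Sniady and R. Speicher: Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method. arXiv:1506.02017.

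\bibitem{biane-lehner} P. Biane and F. Lehner: Computation of some examples of Brown's spectral measure in free probability. \textit{Colloq. Math.} \textbf{90} (2001).

\bibitem{biane-speicher} P. Biane and R. Speicher: Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \textit{Probab. Theory Related Fields} \textbf{112} (1998).

\bibitem{bordenave-chafai} C. Bordenave and D. Chafa\"{\i}: Around the circular law. \textit{Probab. Surv.} \textbf{9} (2012).

\bibitem{bckp} T. Brailovskaya, N. A. Cook, T. Kemp and F. Parraud: Eigenvalues of Brownian motions on $\mathrm{GL}(N,\C)$. arXiv:2511.10535.

\bibitem{brown} L. G. Brown: Lidskii's theorem in the type II case. In \textit{Geometric methods in operator algebras (Kyoto, 1983)}, Longman, 1986.

\bibitem{cgtv} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel: A new approach to strong convergence. arXiv:2405.16026.

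\bibitem{ckmyz} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong: Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

\bibitem{coutin-qian} L. Coutin and Z. Qian: Stochastic analysis, rough path analysis and fractional Brownian motions. \textit{Probab. Theory Related Fields} \textbf{122} (2002).

\bibitem{deya} A. Deya: Integration with respect to the Hermitian fractional Brownian motion. arXiv:1804.04917.

\bibitem{deya-schott} A. Deya and R. Schott: On the rough-paths approach to non-commutative stochastic calculus. \textit{J. Funct. Anal.} \textbf{265} (2013).

\bibitem{deya-schott-3} A. Deya and R. Schott: Integration with respect to the non-commutative fractional Brownian motion. arXiv:1803.04834.

\bibitem{dhk} B. K. Driver, B. C. Hall and T. Kemp: The Brown measure of the free multiplicative Brownian motion. arXiv:1903.11015.

\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen: A new application of random matrices: $\mathrm{Ext}(C^\ast_{\mathrm{red}}(F_2))$ is not a group. \textit{Ann. of Math.} \textbf{162} (2005).

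\bibitem{hall-ho} B. C. Hall and C.-W. Ho: The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element. arXiv:2006.07168.

\bibitem{han} Y. Han: Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664.

\bibitem{janson} S. Janson: \textit{Gaussian Hilbert spaces}. Cambridge University Press, 1997.

\bibitem{kane} D. M. Kane: The correct exponent for the Gotsman--Linial conjecture. \textit{Comput. Complexity} \textbf{23} (2014).

\bibitem{lehner} F. Lehner: On the computation of spectra in free probability. \textit{J. Funct. Anal.} \textbf{183} (2001).

\bibitem{mingo-speicher} J. A. Mingo and R. Speicher: \textit{Free probability and random matrices}. Springer, 2017.

\bibitem{ortmann} J. Ortmann: Functionals of the free Brownian bridge. arXiv:1107.0218.

\bibitem{tao-vu} T. Tao and V. Vu: Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur). \textit{Ann. Probab.} \textbf{38} (2010).

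\end{thebibliography}

\end{document}
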